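# The Computational Price of Non-differentiable Regularization in Heavy-tailed Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private stochastic convex optimization (DP-SCO), a non-differentiable regularizer can reduce the required sample size far below the worst-case bound. We show that efficient algorithms cannot always realize this saving, and we determine how much they lose. Suppose that the gradients have $k$ bounded moments and that $n$ samples suffice for a given regularizer under $\rho$-concentrated differential privacy. An algorithm that evaluates the proximity operator polynomially many times may need $\tilde\Omega(\Gamma n)$ samples, where $\Gamma=\max\{d^{1/(2k)},\sqrt d/(n\sqrt\rho)^{1-1/k}\}$. This lower bound is unconditional, also holds under approximate differential privacy, and applies to problems that one proximal step solves without privacy. It is tight up to logarithmic factors: a one-pass forward-backward method needs only $\tilde O(\Gamma n)$ samples for every convex regularizer. Thus, when $n\sqrt\rho\ge\sqrt d$, efficiency is essentially free for bounded gradients but costs a factor $d^{1/4}$ for gradients of finite variance. Under standard hardness assumptions, polynomial gaps persist when the algorithm is given a polynomial-time program for the regularizer.

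## 1 Introduction

Given $n$ i.i.d. samples from an unknown distribution $\mathcal P$, regularized DP-SCO asks for a private approximate solution of

$$\min_{x\in\mathcal X}\ \mathcal F(x):=F_{\mathcal P}(x)+g(x),\qquad F_{\mathcal P}(x):=\mathbb E_{s\sim\mathcal P}[f(x;s)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex, the **fidelity** $f$ is smooth and strongly convex, and $g$ is a convex **non-differentiable regularizer (NDR)**. An output $\hat x$ is judged by its **excess population loss (EPL)** $\mathcal F(\hat x)-\min_{\mathcal X}\mathcal F$. In the **heavy-tailed (HT)** setting, only $k\ge2$ moments of the gradients are bounded.

The NDR-HT paper (Anonymous) studies this model. It identifies the central difficulty as obtaining optimal EPL and low computational cost at once, with $g$ accessed through its proximity operator. It measures optimality against a worst-case rate that ignores $g$. However, the purpose of a regularizer is to improve on that rate. This leads to a sharper question:

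*If a private learner reaches a given EPL for the regularizer $g$ with $n$ samples, can an efficient private learner do the same?*

Without privacy, convexity makes this question easy, because the regularized empirical problem can be solved efficiently. We show that with privacy the answer is no. Put $\theta:=1-1/k$ and $m:=n\sqrt\rho$. The worst-case cost of efficiency is a factor

$$\Gamma:=\max\left\{d^{1/(2k)},\ \frac{\sqrt d}{m^{\theta}}\right\}\tag{2}$$

in sample size, up to logarithms.

Table 1: Sample sizes for the same EPL and the least favorable regularizers, at a constant condition number (Theorems 1 and 2). The lower bounds assume $n\ge m^{2\theta}$, which always holds for $k=2$.

| Gradients | Regime | Unlimited oracle calls | Polynomially many calls |
|---|---|---|---|
| Bounded | $m\ge\sqrt d$ | $n$ | $\tilde O(n)$ |
| $k$ moments | $m\ge\sqrt d$ | $n$ | $\tilde\Theta(d^{1/(2k)}n)$ |
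| Two moments | $m\ge\sqrt d$ | $n$ | $\tilde\Theta(d^{1/4}n)$ |
| Two moments | Constant EPL, $\rho=1$ | $O(\sqrt{\log d})$ | $\tilde\Theta(\sqrt d)$ |

The contributions are as follows.

**1.** We prove that a factor $\tilde\Omega(\Gamma)$ is unavoidable with polynomially many calls to the regularizer (Theorem 1). Removing it takes $\exp(\tilde\Omega(\Gamma^2))$ calls. The calls may depend on the data arbitrarily, and only the final output must be private.

**2.** We prove that a factor $\tilde O(\Gamma)$ suffices for every regularizer, with one pass over the data and logarithmically many proximal steps (Theorem 2).

**3.** We prove separations outside the oracle model. Under cryptographic assumptions, there are polynomial-time computable regularizers for which $O(\sqrt{\log d/\rho})$ samples suffice, while polynomial-time approximately private learners need $d^{\Omega(1)}$ (Theorem 3). Under the exponential time hypothesis, heavy tails force a gap $d^{\Omega(1/k)}$ for concentrated privacy even at large sample sizes (Theorem 4).

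## 2 Preliminaries and Related Works

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $H_K(v):=\max_{x\in K}\langle v,x\rangle$ for the support function of $K$. The vector $Z$ is standard Gaussian in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants. Throughout, $k\in[2,\infty]$, $0<\rho\le1$ and $m\ge1$. Hence $1\le\Gamma\le\sqrt d$ and

$$\min\{1,\sqrt d/m\}^{\theta}=m^{-\theta}\sqrt d/\Gamma.\tag{3}$$

**Definition 1** (Privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all data sets $\mathcal D,\mathcal D'$ that differ in one entry. It is $\rho$-CDP (Bun & Steinke, 2016) if, for all such pairs, the Rényi divergence of each order $\lambda>1$ between the outputs is at most $\lambda\rho$.

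Let $\psi:=g+\iota_{\mathcal X}$, where $\iota_{\mathcal X}$ is the indicator function of $\mathcal X$. We allow any closed proper convex $\psi$ with $\operatorname{dom}\psi\subseteq\mathbb B$. Fix a condition number $\kappa\ge1$.

**Definition 2** (HT instances). The class $\mathcal C(G)$ consists of the pairs $(f,\mathcal P)$ such that:

- each $f(\cdot;s)$ is convex and differentiable;
- $F_{\mathcal P}$ is $1$-strongly convex and $\kappa$-smooth;
- $\sup_{x\in\operatorname{dom}\psi}\|\nabla f(x;s)\|$ has $L^k(\mathcal P)$-norm at most $G$.

A learner is **$(\psi,G,\alpha)$-accurate** if its expected EPL is at most $\alpha$ on every instance in $\mathcal C(G)$.

This normalization loses nothing. An $\omega$-strongly convex instance with moment bound $G_k$ has a domain of circumradius at most $G_k/\omega$, so it can be translated and rescaled into $\mathcal C(1)$. We compare unrestricted learners on $\mathcal C(5)$ with efficient learners on the smaller class $\mathcal C(2)$, in both the upper and the lower bounds.

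**Definition 3** (Oracle calls). One call returns either

$$\operatorname{prox}_{\eta\psi}(y):=\arg\min_x\{\eta\psi(x)+\tfrac12\|x-y\|^2\}$$

for a chosen $y$ and $\eta>0$, or the value and minimum-norm subgradient of $g$ at a chosen point. All other computation is free. The learner must be private for each fixed regularizer under consideration.

### 2.2 Related Works

Bassily et al. (2019) and Feldman et al. (2020) obtain optimal worst-case rates for Lipschitz DP-SCO. With heavy tails, the worst-case EPL in our normalization is $\tilde\Theta(1/n+(\sqrt d/m)^{2\theta})$ for $m\ge\sqrt d$ (Lowy & Razaviyayn, 2023; Asi et al., 2024). Lowy (2026) treats pure DP. These rates are attained efficiently, so they reveal no computational barrier.

The NDR-HT paper proposes a noisy primal-dual method for (1). Its contraction estimate (Proposition 4 there) treats the fidelity as strongly convex in the dual variable, on which the fidelity does not depend. We therefore take its model and its question, but use none of its results.

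Talwar et al. (2014) bound the private error by the Gaussian width of the constraint set. For query release, Błasiok et al. (2019) improve on width bounds by chaining over explicit nets. Our lower bounds show that such knowledge of the geometry cannot in general be replaced by an optimization oracle.

Computational barriers to privacy are known for data release (Dwork et al., 2009; Ullman & Vadhan, 2011; Boneh & Zhandry, 2014), PAC learning (Bun & Zhandry, 2016) and sparse mean estimation (Georgiev & Hopkins, 2022). Menart & Nikolov (2025) give polynomial lower bounds on gradient queries in private optimization. To our knowledge, no earlier work separates efficient from inefficient private learners on convex programs that are themselves solvable in polynomial time.

Several ideas in our proofs have precedents.

- Hiding a spike behind a ball is the classical obstruction to computing the diameter of a convex body from an oracle (Brieden et al., 2001).
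- Our spikes form a fingerprinting code (Bun et al., 2014; 2017).
- Sampling from a private algorithm on a fixed data set follows Beimel et al. (2013).
- The hybrid argument in Theorem 3 is in the style of subspace-hiding obfuscation (Zhandry, 2019).

The main new ingredient is a convex body whose spikes hide one another, although every useful output reveals one of them.

## 3 Methodology

Section 3.1 constructs the hard regularizers. Sections 3.2 and 3.3 give the matching bounds in the oracle setting, and Section 3.4 removes the oracle.

### 3.1 Hard Regularizers

For $p\in(0,1]$ and a compact convex set $K\subseteq\mathbb B$, define

$$a:=p^\theta,\quad h:=\frac a{64\kappa},\quad \alpha:=\frac{ah}{64},\quad g_K(x):=5\operatorname{dist}(x,hK),\quad\psi_K:=g_K+\iota_{\mathbb B}.\tag{4}$$

The function $g_K$ is convex, $5$-Lipschitz and non-differentiable. Given unit vectors $z_1,\dots,z_t\in K$ with average $\bar z$, consider the instance

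$$f(x;s)=\tfrac12\|x\|^2-\langle s,x\rangle,\qquad \mathcal P_z:\ s=\begin{cases}0&\text{with probability }1-p,\\ (a/p)z_j&\text{with probability }p/t\text{ for each }j.\end{cases}\tag{5}$$

Without privacy this problem is easy. One call to $\operatorname{prox}_{\psi_K}$ at the sample mean has EPL at most the squared error of that mean, which is at most $1/n$ in expectation.

**Lemma 1.** *Instance (5) belongs to $\mathcal C(2)$. If $\|\bar z\|^2\ge1/4$, then every $x\in\mathbb B$ with EPL at most $4\alpha$ satisfies $\langle x,\bar z\rangle>\|x\|/20$.*

A learner that knows $K$ can use a different clipping level for each part of it.

**Lemma 2.** *Let $K\subseteq\mathbb B$ be the convex hull of at most three compact sets $K_i\subseteq r_i\mathbb B$, where $\mathbb E\max_{x\in K_i}|\langle Z,x\rangle|\le r_iW_i$. If*

$$\sum_ir_i\left(n^{-1/2}+\min\{1,W_i/m\}^\theta\right)\le c\,a,$$

*then a $\rho$-CDP learner that knows these sets is $(\psi_K,5,\alpha)$-accurate with $n$ samples.*

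Appendix A.2 proves both lemmas. We now choose the spikes $z_j$ at random. Independently for each coordinate $l$, draw $\pi_l$ uniformly from $[0,1]$. Then, independently for each $j$, let $z_{j,l}=d^{-1/2}$ with probability $\pi_l$, and $z_{j,l}=-d^{-1/2}$ otherwise. For $0<r\le1/20$, put

$$K_z:=\operatorname{conv}(r\mathbb B\cup\{z_1,\dots,z_t\}),$$

and let $K_z^{(i)}$ be the same set with $z_i$ omitted. Define

$$\xi_i:=z_i-\frac1{t+1}\sum_{j\ne i}z_j,\qquad \mathcal E_i:=\left\{v:\langle v,\xi_i\rangle>\frac{2r\|v\|}{t+1}\right\}.\tag{6}$$

The next lemma says that the cone $\mathcal E_i$ is hard to hit without knowing $z_i$, that $z_i$ is invisible from outside it, and that a useful output must hit one of these cones.

**Lemma 3.**

*(i) Conditionally on $(z_j)_{j\ne i}$, each fixed $v$ lies in $\mathcal E_i$ with probability at most $\exp(-r^2d/(2t^2))$.*

*(ii) If $v\notin\mathcal E_i$, then $\langle v,z_i\rangle\le H_{K_z^{(i)}}(v)$. The inequality is strict when $H_{K_z^{(i)}}(v)>r\|v\|$.*

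*(iii) If $\langle x,\bar z\rangle>\|x\|/20$, then $x\in\mathcal E_i$ for some $i$.*

*(iv) $\Pr[\|\bar z\|^2<1/4]\le e^{-d/72}$.*

Let $\mathcal D$ consist of $N$ samples from $\mathcal P_z$. Obtain $\mathcal D^{(i)}$ by replacing every sample drawn with index $i$ by $0$. Privacy forces the learner to hit $\mathcal E_i$ even when $z_i$ is absent from its data.

**Proposition 1.** *Let $d\ge200$ and $N\le t/(p\sqrt\rho)$. For each $z$, let $\mathcal A_z$ be an algorithm with expected EPL at most $\alpha$ on (5) with regularizer $\psi_{K_z}$. Put $q_i:=\Pr[\mathcal A_z(\mathcal D^{(i)})\in\mathcal E_i]$, where the probability includes the choice of $z$.*

*(i) If every $\mathcal A_z$ is $(\sqrt\rho,\frac1{100N})$-DP, then $\max_iq_i\ge(50t)^{-2}$.*

*(ii) If every $\mathcal A_z$ is $\rho$-CDP, then $\max_iq_i\ge\exp(-C\log^2(2t))$.*

The proofs are in Appendices A.3 and A.4.

### 3.2 Oracle Setting: Lower Bound

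**Theorem 1.** *Suppose that $n\ge m^{2\theta}$ and $m\ge C\sqrt{\log(2d)}$. There are a finite family of convex $5$-Lipschitz regularizers on $\mathcal X=\mathbb B$ and a level $\alpha=\tilde\Theta(m^{-2\theta}/\kappa)$ with the following properties.*

*(i) A $\rho$-CDP learner using $n$ samples and $2^d$ calls is $(\psi,5,\alpha)$-accurate for the whole family.*

*(ii) Let $Q\ge1$, and suppose that $\Lambda:=\log(2Q)+\log^2(2d)\le c\,\Gamma^2$. Consider a learner that uses $N$ samples and at most $Q$ calls, and is $\rho$-CDP or $(\sqrt\rho,\frac1{100N})$-DP. If it is $(\psi,2,\alpha)$-accurate for the whole family, then*

$$N\ge\frac{c\,\Gamma\,n}{\sqrt{\Lambda\log(2d)}}.$$

The proof is in Appendix A.5. The exponent has a simple origin when $m\ge\sqrt d$. The ball $r\mathbb B$ contributes a statistical error $r(\sqrt d/m)^\theta$. This is no more than the one-dimensional error $m^{-\theta}$ when $r\approx d^{-\theta/2}$. A ball of that radius still hides about $r\sqrt d=d^{1/(2k)}$ spikes.

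### 3.3 Oracle Setting: Matching Upper Bound

For $\alpha\in(0,1]$, put $L:=\log(16\kappa d/\alpha)$. The following clipped forward-backward method is standard. What is new is its comparison with every other private learner.

---

**Algorithm 1:** One-pass private forward-backward splitting

**Require:** $T=\lceil\kappa L\rceil$ disjoint batches of size $b=\lceil C_2\kappa^2L^3\Gamma n\rceil$, clipping level $\tau=C_1\kappa Lm^{1/k}$, and noise level $\sigma=\sqrt2\tau/(b\sqrt\rho)$.

1. Set $x_0=\operatorname{prox}_\psi(0)$.
2. For $j=0,\dots,T-1$:
   - project each gradient $\nabla f(x_j;s)$ in batch $j$ onto $\tau\mathbb B$, and let $\hat\gamma_j$ be the average;
   - draw a fresh $Z_j$ and set $x_{j+1}=\operatorname{prox}_{\psi/\kappa}\big(x_j-(\hat\gamma_j+\sigma Z_j)/\kappa\big)$.

**Ensure:** $x_T$.

---

For $\|\mu\|\le3$, let $x_\mu:=\operatorname{prox}_\psi(\mu)$. Let $\Phi$ be the function $\frac12\|x-\mu\|^2+\psi(x)$ minus its minimum value, and define

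$$\ell_x(y):=\langle y,x-x_\mu\rangle-\Phi(x),\qquad\varphi(y):=\max_{x\in\operatorname{dom}\psi}\ell_x(y).$$

The function $\varphi$ measures the harm caused by a gradient error $y$. It is convex and satisfies $0\le\varphi(y)\le2\|y\|$. The existence of an accurate private learner, however slow, bounds this harm.

**Proposition 2.** *Suppose that some $\rho$-CDP learner is $(\psi,5,\alpha)$-accurate with $n$ samples. Then the following hold for every $\|\mu\|\le3$.*

*(i) $\varphi(y)\le4\alpha$ whenever $\|y\|\le a_*:=\frac13\max\{m^{-\theta},n^{-1/2}\}$.*

*(ii) For $\sigma_*:=m^{-\theta}/(C_0\Gamma\sqrt L)$ with a sufficiently large constant $C_0$, we have $\varphi(\sigma_*Z)\le10\alpha L$ with probability at least $1-e^{-4L}$.*

**Theorem 2.** *Let $\psi$ be any closed proper convex function with $\operatorname{dom}\psi\subseteq\mathbb B$. Suppose that some $\rho$-CDP learner, with unlimited computation and full knowledge of $\psi$, is $(\psi,5,\alpha)$-accurate with $n$ samples. Then Algorithm 1, with suitable absolute constants $C_1,C_2$, is $\rho$-CDP and $(\psi,2,\alpha)$-accurate. It uses $O(\kappa^3L^4\Gamma n)$ samples, one gradient per sample, and $O(\kappa L)$ oracle calls.*

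The proofs are in Appendices A.6 and A.7.

### 3.4 Explicit Setting

One might hope to evade Theorem 1 by inspecting a program for the regularizer. The next two results rule this out under standard assumptions. In both, linear optimization over $K$ takes polynomial time. The ellipsoid method (Grötschel et al., 1988) then computes $g_K$ and $\operatorname{prox}_{\eta\psi_K}$ to precision $2^{-d}$ in polynomial time.

An *indistinguishability obfuscator* (Barak et al., 2001; Jain et al., 2021) is a polynomial-time randomized transformation of circuits that preserves the function computed. It makes any two equivalent circuits of equal size computationally indistinguishable.

**Theorem 3.** *Assume that indistinguishability obfuscators and injective one-way functions exist, both secure against polynomial-size circuits. Fix $k$ and $\kappa$, and take $p=1$ in (4), so that $\alpha$ is a constant. For infinitely many $d$ there is a family of polynomial-size circuits, each performing linear optimization over a convex set $K\subseteq\mathbb B$, with the following properties.*

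*(i) Given the circuit, a $\rho$-CDP learner is $(\psi_K,5,\alpha)$-accurate with $O(\sqrt{\log d/\rho})$ samples.*

*(ii) Every polynomial-time $(1,\frac1{100N})$-DP learner that is given the circuit and is $(\psi_K,2,\alpha)$-accurate for the whole family needs $N=\Omega(d^{1/16})$ samples.*

The gap in Theorem 3 occurs at small sample sizes. For CDP we also recover a gap at large sample sizes, where Theorem 2 shows that heavy tails must be the cause.

**Theorem 4.** *Assume the randomized exponential time hypothesis (ETH). Fix $k<\infty$ and $\kappa$. Let $n\le d^{O(1)}$ and $\rho$ be polynomial-time computable functions of $d$ with $n\ge m^{2\theta}$ and $m\ge C_k\log(2d)$, where $C_k$ depends only on $k$. To each sufficiently large 3-CNF formula $\chi$ one can assign a polytope $K_\chi\subseteq\mathbb B$ of polynomial dimension $d$, with polynomial-time linear optimization, so that the following hold for some $\alpha=\tilde\Theta(m^{-2\theta})$.*

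*(i) If $\chi$ is uniquely satisfiable, a $\rho$-CDP learner is $(\psi_{K_\chi},5,\alpha)$-accurate with $n$ samples.*

*(ii) No polynomial-time $\rho$-CDP learner that is given $\chi$ is $(\psi_{K_\chi},2,\alpha)$-accurate for all such $\chi$ with at most $d^{1/(41k)}n$ samples.*

The proofs are in Appendices A.8 and A.9.

## 4 Conclusions and Future Works

For heavy-tailed DP-SCO with a general convex regularizer, optimal sample size and polynomial oracle complexity are incompatible. The worst-case price is $\Gamma$ up to logarithmic factors, and clipped forward-backward splitting pays no more than this.

Several questions remain. The hard regularizers are specially constructed, and we claim no gap for the $\ell_1$ or total variation penalties. The exponents in Theorems 3 and 4 do not match Theorem 2. Finally, the unrestricted learner in Theorem 2 is assumed to be CDP, and we have not proved the same comparison when it is only $(\epsilon,\delta)$-DP.

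## References

Anonymous. Non-differentiable regularization for heavy-tailed differentially private stochastic convex optimization. Manuscript.

H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.

B. Barak et al. On the (im)possibility of obfuscating programs. CRYPTO, 2001.

R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.

A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS, 2013.

J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

D. Boneh, M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO, 2014.

A. Brieden et al. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

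M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.

C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. JCSS, 2008.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.

K. Georgiev, S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. NeurIPS, 2022.

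M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.

A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.

A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.

A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT, 2023.

M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

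K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

M. Zhandry. Quantum lightning never strikes the same state twice. EUROCRYPT, 2019.

# A Appendix

## A.1 Auxiliary Results

We use the following standard facts (see Bun & Steinke, 2016). Adding $\sigma Z$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-CDP, and CDP parameters add under composition. Suppose that two data sets differ in $j$ entries and give an event probabilities $\pi$ and $\pi'$. Group privacy yields

$$\pi\le e^{\epsilon j}(\pi'+j\delta)\ \text{ under }(\epsilon,\delta)\text{-DP},\qquad\pi\le e^{\rho j^2}\sqrt{\pi'}\ \text{ under }\rho\text{-CDP}.\tag{7}$$

The second inequality follows from Cauchy–Schwarz and the bound $2\rho j^2$ on the Rényi divergence of order two. Under $\rho$-CDP, Pinsker's inequality also bounds the total variation distance by $j\sqrt{\rho/2}$.

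If a random vector has $L^k$-norm at most $G\le\tau$, then projecting it onto $\tau\mathbb B$ changes its mean by at most

$$G(G/\tau)^{k-1}.\tag{8}$$

For $k=\infty$ the change is zero.

**Lemma 4.** *Let $\mathcal P$ give mass at least $1-p$ to a point $s_0$. Suppose that a $\rho$-CDP algorithm on $N$ samples from $\mathcal P$ has output in $\mathcal E$ with probability at least $3/4$. Then its output on $(s_0,\dots,s_0)$ is in $\mathcal E$ with probability at least $\frac14e^{-32\rho N^2p^2}$.*

*Proof.* By Markov's inequality, more than $4Np$ samples differ from $s_0$ with probability at most $1/4$. Hence some data set with at most $4Np$ such samples gives $\mathcal E$ probability at least $1/2$. Apply (7). □

Let $q$ be a power of two, and let $E\in\mathbb F_q[Y]$ be irreducible of degree $\ell\ge2$. Fix integers $u\ge2$ and $J,A\ge1$. View $w\in\{0,1\}^\ell$ as a polynomial of degree less than $\ell$, put $w_j:=w^{u^j}\bmod E$, and define

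$$S_w:=\{(y,w_0(y),\dots,w_{J-1}(y)):y\in\mathbb F_q\}\subset\mathbb F_q^{J+1}.$$

**Lemma 5** (Parvaresh & Vardy, 2005; Guruswami et al., 2009). *Given $\mathcal T\subseteq\mathbb F_q^{J+1}$ with $|\mathcal T|<Au^J$, one can list all $w$ with $|S_w\cap\mathcal T|\ge A+J\ell u$ deterministically in time polynomial in $Au^J$, $\ell$ and $q$.*

*Proof.* By linear algebra, find a nonzero polynomial $R(Y,Y_0,\dots,Y_{J-1})$ that vanishes on $\mathcal T$ and has degree less than $A$ in $Y$ and less than $u$ in each $Y_j$. Divide out all factors $E(Y)$. This preserves the zeros because $E$ has no root in $\mathbb F_q$.

For each required $w$, the polynomial $R(Y,w_0,\dots,w_{J-1})$ has more roots than its degree, so it vanishes. Thus $w$ is a root of the nonzero polynomial $R(Y,X,X^u,\dots,X^{u^{J-1}})$ in $X$ over the field $\mathbb F_q[Y]/E$. Root finding in characteristic two takes deterministic polynomial time. □

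## A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The $L^k$-norm of $s$ is $ap^{-\theta}=1$, and $\|\nabla f(x;s)\|\le1+\|s\|$ on $\mathbb B$. So the instance is in $\mathcal C(2)$.

Since $\mathbb Es=a\bar z$ and $h\le a$,

$$\min\mathcal F\le\mathcal F(h\bar z)=\|\bar z\|^2(h^2/2-ah)\le-ah/8.$$

A point with EPL at most $4\alpha=ah/16$ therefore has $\mathcal F(x)\le-ah/16$. This implies $\langle x,\bar z\rangle\ge h/16$. It also implies $5(\|x\|-h)\le g_K(x)<\|x\|$, so $\|x\|<5h/4$. The claim follows. □

*Proof of Lemma 2.* Let $\gamma:=\nabla F_{\mathcal P}(0)$. If $W_i\ge m$, set $\hat\gamma_i=0$. Otherwise, clip the gradients at $0$ to radius $\tau_i=5(m/W_i)^{1/k}$, average them, and add independent noise $\sqrt6\tau_iZ/m$ to obtain $\hat\gamma_i$. Each release is $(\rho/3)$-CDP. In both cases, using (8) in the second,

$$\mathbb E\max_{x\in K_i}|\langle\hat\gamma_i-\gamma,x\rangle|\le Cr_i\left(n^{-1/2}+\min\{1,W_i/m\}^\theta\right).$$

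Minimize $\langle\hat\gamma_i,v\rangle$ over all pairs $(i,v)$ with $v\in K_i$, and call the minimizing point $\hat v$. If $c$ is small enough, then $\mathbb E\langle\gamma,\hat v\rangle-\min_{v\in K}\langle\gamma,v\rangle\le a/128$. Output $\hat x=h\hat v$.

Since $F_{\mathcal P}$ is $5$-Lipschitz on $\mathbb B$, projection onto $hK$ does not increase $\mathcal F$. Hence the minimizer $x^*$ lies in $hK$. Smoothness and convexity give

$$\mathbb E\,\mathcal F(\hat x)-\mathcal F(x^*)\le\mathbb E\langle\gamma,\hat x-x^*\rangle+\frac{\kappa h^2}2\le\frac{ah}{128}+\frac{ah}{128}=\alpha.\qquad\square$$

## A.3 Proof of Lemma 3

*Proof.* (i) Condition on the other spikes, and let $c_l$ count their positive entries in coordinate $l$. By Laplace's rule of succession, the coordinates of $z_i$ are independent and

$$\Pr[z_{i,l}>0]=\frac{c_l+1}{t+1}.\tag{9}$$

Thus the coordinates of $\xi_i$ are independent and centered, and each ranges over an interval of length $2/\sqrt d$. Hoeffding's inequality gives the bound $\exp(-2r^2d/(t+1)^2)\le\exp(-r^2d/(2t^2))$.

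(ii) Write $H:=H_{K_z^{(i)}}(v)$, so that $H\ge r\|v\|$. If $v\notin\mathcal E_i$, then

$$\langle v,z_i\rangle\le\frac{(t-1)H+2r\|v\|}{t+1},$$

which proves both assertions.

(iii) We have $\frac1t\sum_i\xi_i=\frac2{t+1}\bar z$. Hence $\max_i\langle x,\xi_i\rangle\ge\frac2{t+1}\langle x,\bar z\rangle>\frac{2r\|x\|}{t+1}$.

(iv) The quantity $\|\bar z\|^2$ is an average of $d$ independent variables in $[0,1]$, each with mean at least $\mathbb E(2\pi_l-1)^2=1/3$. Apply Hoeffding's inequality. □

## A.4 Proof of Proposition 1

*Proof.* Markov's inequality, Lemma 1 and Lemma 3(iii)–(iv) give

$$\sum_i\Pr[\mathcal A_z(\mathcal D)\in\mathcal E_i]\ge\tfrac34(1-e^{-d/72})\ge\tfrac23.\tag{10}$$

The data sets $\mathcal D$ and $\mathcal D^{(i)}$ differ in $N_i$ entries, where $N_i$ is binomial with mean $\lambda=Np/t\le1/\sqrt\rho$. We apply (7) conditionally on $z$ and the sampled indices.

(i) Put $\epsilon=\sqrt\rho\le1$. The binomial moment generating function gives

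$$\mathbb Ee^{2\epsilon N_i}\le e^{e^2-1}\le25^2,\qquad\mathbb E[N_ie^{\epsilon N_i}]\le e^e\lambda\le16\lambda.$$

By Cauchy–Schwarz, the $i$-th term of (10) is at most $25\sqrt{q_i}+16\lambda/(100N)$. Therefore $2/3\le25\sum_i\sqrt{q_i}+0.16$, which proves the claim.

(ii) Put $M=\max\{6\lambda,\log_2(8t)\}$. The Chernoff bound gives $\Pr[N_i>M]\le2^{-M}\le1/(8t)$. By Jensen's inequality,

$$\tfrac23\le\tfrac18+e^{\rho M^2}\sum_i\sqrt{q_i}.$$

The claim follows because $\rho M^2\le36+\log_2^2(8t)$. □

## A.5 Proof of Theorem 1

*Proof.* Set $r=\Gamma/(20\sqrt d)$ and $p=C\sqrt{\log(2d)}/m\le1$, and define $a,h,\alpha$ by (4). The family consists of all $g_K$ for which $K$ is the convex hull of $r\mathbb B$ and at most $d$ points of $\{\pm d^{-1/2}\}^d$.

(i) A point $z\in\{\pm d^{-1/2}\}^d$ is a spike exactly when $g_K(hz)=0$. So $2^d$ data-independent calls determine $K$. Apply Lemma 2 to the spikes and the ball, with

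$$(r_1,W_1)=(1,\sqrt{2\log(2d)}),\qquad(r_2,W_2)=(r,\sqrt d).$$

By (3) and $n^{-1/2}\le m^{-\theta}$, the sum in Lemma 2 is $O\big((\sqrt{\log(2d)}/m)^\theta\big)$. Since $\theta\ge1/2$, this is at most $ca$ when the constant in $p$ is large enough.

(ii) Let $t=\lfloor c_0\Gamma/\sqrt\Lambda\rfloor$ for a small constant $c_0$. The assumption on $\Lambda$ ensures that $1\le t\le\sqrt d$ and $d\ge200$. Draw $z$ as in Section 3.1, fix $i$, and write $K=K_z$ and $K'=K_z^{(i)}$.

Consider an *ideal run* of the learner on $\mathcal D^{(i)}$ with the oracle for $g_{K'}$. This run depends only on the other spikes, the sampled indices and the learner's coins. Associate a vector $v$ with each call as follows.

- For a value and subgradient call at $x$, let $v\in\partial g_{K'}(x)$ be the returned subgradient.
- For a call returning $x=\operatorname{prox}_{\eta\psi_{K'}}(y)$, let $v$ be the shortest vector in $\partial g_{K'}(x)$ such that $(y-x)/\eta-v\in\partial\iota_{\mathbb B}(x)$.

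We claim that the oracle for $g_K$ gives the same answer whenever $v\notin\mathcal E_i$. Recall that

$$g_K(x)=\max_{\|v\|\le5}\{\langle v,x\rangle-hH_K(v)\},$$

and that the maximizers are exactly the subgradients. By Lemma 3(ii), $H_K(v)=H_{K'}(v)$. Therefore

$$g_K(x)\ge\langle v,x\rangle-hH_K(v)=g_{K'}(x)\ge g_K(x).$$

So the values agree and $v\in\partial g_K(x)$. In a proximal call, $x$ then satisfies the optimality condition for $\psi_K$. In a subgradient call, the answer is $0$ if the common value is zero, and is the unique subgradient $v$ otherwise. This proves the claim.

Now run the learner on $\mathcal D^{(i)}$ with the true oracle and the same coins. Its output can lie in $\mathcal E_i$ only if the output of the ideal run, or one of its at most $Q$ associated vectors, lies in $\mathcal E_i$. Given the other spikes, these vectors are independent of $z_i$. Lemma 3(i) yields

$$q_i\le(Q+1)\exp\left(-\frac{\Gamma^2}{800t^2}\right)\le2Q\exp\left(-\frac{\Lambda}{800c_0^2}\right).$$

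For small $c_0$, this is below both bounds in Proposition 1. Hence

$$N>\frac t{p\sqrt\rho}=\frac{tn}{C\sqrt{\log(2d)}}.\qquad\square$$

## A.6 Proof of Proposition 2

*Proof.* Use the quadratic fidelity in (5) with samples $s=\mu+\zeta$, where $\zeta$ has $L^k$-norm at most $1$ and mean $y$. This instance is in $\mathcal C(5)$. The EPL of $x$ equals $\varphi(y)-\ell_x(y)$, which is $2$-Lipschitz in $y$.

(i) For any $x$, the EPLs for the means $y$ and $-y$ sum to $\varphi(y)+\varphi(-y)+2\Phi(x)\ge\varphi(y)$. If the two output laws are within total variation distance $1/2$, it follows that $2\alpha\ge\varphi(y)/2$. We arrange this in two ways.

If $\|y\|\le m^{-\theta}/3$, put $p=1/(2m)$. Let $\zeta=\pm y/p$ with probability $p$, and $\zeta=0$ otherwise. The two data sets can be coupled to differ in $np$ entries on average, so the distance is at most $np\sqrt{\rho/2}<1/2$.

If $0<\|y\|\le n^{-1/2}/3$, let $\zeta$ be $y/\|y\|$ times a random sign of mean $\pm\|y\|$. The Kullback–Leibler divergence between the two laws of the data is at most $4n\|y\|^2$. Pinsker's inequality bounds the distance by $\sqrt2/3<1/2$.

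(ii) Let $\bar a$ denote the quantity in (3). Let $J$ be the least integer with $2^{-J}\bar a\le m^{-\theta}/3$. For $0\le j\le J$, put

$$a_j:=2^{j-J}\bar a,\qquad b_j:=a_j\sqrt d/\bar a=a_jm^\theta\Gamma.$$

Then $J+1\le2L$, $b_j\ge1/6$ and $a_j/\sigma_*=C_0\sqrt L\,b_j$. Also $ma_j^{1/\theta}\le b_j$, because $1/\theta\ge1$ and $m\bar a^{1/\theta}\le\sqrt d$.

*Step 1: finite approximations of $\varphi$.* We construct sets $V_j\subset\operatorname{dom}\psi$ with $|V_j|\le\exp(32b_j^2+2L)$ and

$$\varphi(y)\le\max_{v\in V_j}\ell_v(y)+5\alpha\qquad\text{for all }\|y\|\le a_j.\tag{11}$$

By part (i), we may take $V_0=\{x_\mu\}$.

For $j\ge1$, let $\nu$ be the learner's output law on $(\mu,\dots,\mu)$. Given $\|y\|\le a_j$, put $p=a_j^{1/\theta}$, and let $\zeta=y/p$ with probability $p$ and $\zeta=0$ otherwise. Its $L^k$-norm is at most $1$. Markov's inequality and Lemma 4 give

$$\nu\{x:\varphi(y)-\ell_x(y)\le4\alpha\}\ge\tfrac14e^{-32b_j^2}.$$

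Take an $(\alpha/2)$-net of $a_j\mathbb B$ with at most $(1+4/\alpha)^d\le e^{dL}$ points. With positive probability, $\lceil8dLe^{32b_j^2}\rceil$ independent draws from $\nu$ meet the displayed set for every net point. Fix such draws as $V_j$. The Lipschitz bound then gives (11).

*Step 2: chaining.* Fix $j<J$ and $x\in V_{j+1}$. Since $\ell_x\le\varphi$, inequality (11) and the minimax theorem provide a probability vector $\lambda$ on $V_j$ such that

$$\ell_x(y)-\sum_v\lambda_v\ell_v(y)\le5\alpha\qquad\text{for all }\|y\|\le a_j.$$

The left side is affine in $y$, with gradient $u_x:=x-\sum_v\lambda_vv$. So the inequality holds on the whole half-space $\langle y,u_x\rangle\le a_j\|u_x\|$. For large $C_0$, the probability that $\sigma_*Z$ leaves this half-space for some $x\in V_{j+1}$ is at most

$$\exp\left(128b_j^2+2L-C_0^2Lb_j^2/2\right)\le e^{-5L}.$$

Moreover, $\Pr[\|\sigma_*Z\|>a_J]=\Pr[\|Z\|>C_0\sqrt{Ld}]\le e^{-5L}$.

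These $J+1$ events have total probability at most $e^{-4L}$. Outside them, apply (11) at level $J$ and descend one level at a time. This gives

$$\varphi(\sigma_*Z)\le\ell_{x_\mu}(\sigma_*Z)+5\alpha(J+1)\le10\alpha L.\qquad\square$$

## A.7 Proof of Theorem 2

*Proof.* Each sample enters one clipped average, whose sensitivity is $2\tau/b$. So the algorithm is $\rho$-CDP.

Fix an instance in $\mathcal C(2)$ with minimizer $x^*$, and set $\mu:=x^*-\nabla F_{\mathcal P}(x^*)$. Then $\|\mu\|\le3$ and $x_\mu=x^*$. Strong convexity gives

$$\Phi(x)=\tfrac12\|x-x^*\|^2+\langle\nabla F_{\mathcal P}(x^*),x-x^*\rangle+\psi(x)-\psi(x^*)\le\mathcal F(x)-\mathcal F(x^*).$$

Write $\Delta_j:=\mathcal F(x_j)-\mathcal F(x^*)$ and $R_j:=\|x_j-x^*\|^2$. Let $e_j:=e_j'+\sigma Z_j$, where $e_j':=\hat\gamma_j-\nabla F_{\mathcal P}(x_j)$. The optimality of the proximal step, together with smoothness and strong convexity, gives

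$$2\Delta_{j+1}+\kappa R_{j+1}\le(\kappa-1)R_j+\langle-2e_j,x_{j+1}-x^*\rangle.$$

The inner product is at most $\varphi(-2e_j)+\Phi(x_{j+1})$. Hence

$$\Delta_{j+1}+\kappa R_{j+1}\le(\kappa-1)R_j+\varphi(-2e_j).\tag{12}$$

Condition on $x_j$ and put $A:=24\kappa L$. By (8), $\|\mathbb Ee_j'\|\le4m^{-\theta}/(C_1\kappa L)$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives

$$\|e_j'-\mathbb Ee_j'\|\le C\left(\sqrt{L/b}+\tau L/b\right)$$

with probability at least $1-2e^{-4L}$. Choose $C_1$ large and then $C_2$ large. Since $n\ge m$, we obtain $\|e_j'\|\le a_*/(4A)$ on this event. The same choices ensure that $\sigma\le\sigma_*/(4A)$ and $\mathbb E\|e_j\|^2\le1$.

The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$. So Proposition 2 shows that, with probability at least $1-3e^{-4L}$,

$$\varphi(-2e_j)\le\frac{\varphi(-4Ae_j')+\varphi(-\sigma_*Z_j)}{2A}\le\frac{4\alpha+10\alpha L}{48\kappa L}\le\frac\alpha{4\kappa}.$$

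On the complementary event, use $\varphi(-2e_j)\le4\|e_j\|$. By Cauchy–Schwarz, that event contributes at most $4\sqrt3e^{-2L}\le\alpha/(4\kappa)$ to the expectation. Thus $\mathbb E\varphi(-2e_j)\le\alpha/(2\kappa)$.

Now (12) gives $\mathbb ER_j\le4(1-1/\kappa)^j+\alpha/(2\kappa)$. Applying (12) once more,

$$\mathbb E\Delta_T\le4\kappa(1-1/\kappa)^T+\alpha/2\le\alpha.\qquad\square$$

## A.8 Proof of Theorem 3

*Proof.* Let the security parameter $\ell$ be a power of two, and let $r\le1/20$ be a sufficiently small constant power of two. Set

$$t=\ell-1,\qquad\eta=2r/\ell,\qquad q=2^{12}\ell^2\eta^{-6},\qquad d=q^2.$$

Then $t=\Theta(d^{1/16})$.

Given spikes $z$, define a circuit $\mathsf C_z$ on vectors $v$ of a sufficiently large polynomial bit length. If $\max_j\langle v,z_j\rangle>r\|v\|$, it returns the maximizing spike of least index. Otherwise it reports that the maximum over $K_z$ is attained on $r\mathbb B$. The family consists of the obfuscations of these circuits, after padding to a suitable polynomial size.

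(i) Evaluate the circuit on all sign vectors to find the spikes. Then apply Lemma 2 with $a=1$, using that $r$ is a small constant.

(ii) Suppose that such a learner exists with $N\le t$. Let $\mathcal A_z$ obfuscate $\mathsf C_z$ and run the learner. Proposition 1(i), with $\rho=1$, gives an index $i$ with $q_i\ge(50t)^{-2}$. We use this to invert an injective one-way function $\mathsf F$ on $\{0,1\}^\ell$.

*Step 1: encoding a key in $z_i$.* Let $\Sigma=\mathbb F_2^{\log_2\ell}$, and label its elements $0,\dots,t$. Fix a surjective $\mathbb F_2$-linear map $\Pi:\mathbb F_q\to\Sigma$. Index the coordinates by $l=(y,\omega)\in\mathbb F_q^2$.

Draw the other spikes, a uniform key $w\in\{0,1\}^\ell$, and independent uniform shifts $\varsigma_l\in\Sigma$. Let $z_{i,l}$ be positive exactly when the label of

$$\varsigma_l+\Pi(\omega\,w(y))$$

is at most $c_l$. By (9), the resulting $z$ has exactly the required distribution.

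*Step 2: decoding from $\mathcal E_i$.* Given the other spikes, the shifts and a vector $v$, we compute in polynomial time a list $\mathcal L(v)$ that contains $w$ whenever $v\in\mathcal E_i$.

By homogeneity, take $\|v\|=1$. The comparisons below can be made exactly by squaring. Let $\gamma_l(x)$ be the value of $\sqrt d\,v_l\xi_{i,l}$ when the code symbol $\Pi(\omega w(y))$ equals $x\in\Sigma$. For uniform $x$,

$$\mathbb E\gamma_l=0,\qquad\mathbb E\gamma_l^2\le v_l^2,\qquad|\gamma_l|\le2|v_l|.$$

Define $M_y(\beta):=\sum_\omega\gamma_{(y,\omega)}(\Pi(\omega\beta))$, and let $v_y$ be the block of $v$ indexed by $y$. Then $|M_y(\beta)|\le2\sqrt q\|v_y\|$, and $v\in\mathcal E_i$ means that $\sum_yM_y(w(y))>\eta q$.

Expand each $\gamma_l$ in the $t$ nontrivial characters of $\Sigma$. For each such character $\phi$, the functions $\beta\mapsto\phi(\Pi(\omega\beta))$ with $\omega\in\mathbb F_q$ are distinct characters of $\mathbb F_q$. Cauchy–Schwarz and Parseval's identity give

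$$\sum_{y,\beta}M_y(\beta)^2\le tq\sum_l\mathbb E\gamma_l^2\le tq.$$

Hence $\mathcal T:=\{(y,\beta):M_y(\beta)>\eta/2\}$ has fewer than $4\ell q/\eta^2$ elements.

Suppose that $v\in\mathcal E_i$, and let $D$ count the $y$ with $(y,w(y))\in\mathcal T$. These $y$ contribute more than $\eta q/2$ to $\sum_yM_y(w(y))$, and at most $2\sqrt{qD}$. So $D>\eta^2q/16$. Lemma 5 with $J=1$, $A=\eta^2q/32$ and $u=A/\ell$ produces the list, because $Au=4\ell q/\eta^2$ and $A+\ell u=\eta^2q/16$.

*Step 3: an equivalent circuit.* Define a circuit $\mathsf C'$ that stores only the other spikes, the shifts and $\mathsf F(w)$. On input $v$, it searches $\mathcal L(v)$ for a preimage of $\mathsf F(w)$.

- If it finds one, then it has found $w$, by injectivity. It reconstructs $z_i$ and evaluates $\mathsf C_z$.
- Otherwise $v\notin\mathcal E_i$, and it applies the rule of $\mathsf C_z$ with $z_i$ omitted. By Lemma 3(ii), the answer is unchanged.

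Thus $\mathsf C'$ and $\mathsf C_z$ compute the same function, and we pad them to the same size. Their obfuscations are indistinguishable even given $z$, and membership in $\mathcal E_i$ is efficiently testable given $z$. So the learner, run on $\mathcal D^{(i)}$ and an obfuscation of $\mathsf C'$, outputs $\hat x\in\mathcal E_i$ with probability at least $(50t)^{-2}$ minus a negligible quantity.

Both inputs of this run can be generated from $\mathsf F(w)$ without knowing $w$. When $\hat x\in\mathcal E_i$, the list $\mathcal L(\hat x)$ contains $w$. This inverts $\mathsf F$ with inverse polynomial probability, which is impossible for large $\ell$. Hence $N>t$. □

## A.9 Proof of Theorem 4

*Proof.* Pad $\chi$ with fixed variables so that its number of variables $\ell$ is a power of two. Use Lemma 5 with

$$q=\ell^4,\qquad u=\ell,\qquad A=\ell^2,\qquad J=\lceil4k\rceil.$$

Put $d=q^{J+1}$, $D=(J+1)\ell^2$ and $M=\ell^J$. For an assignment $w$, let $z_w:=q^{-1/2}\mathbf 1_{S_w}$, which is a unit vector in $\mathbb R^d$.

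Write $B_j:=\{x:\|x\|_\infty\le1,\ \|x\|_1\le j\}$. Its support function at $v$ is the sum of the $j$ largest absolute entries of $v$. Define

$$K_1:=\frac2{\sqrt q}B_D,\qquad K_2:=\frac{2\sqrt q}MB_M,\qquad K_\chi:=\operatorname{conv}\big(K_1\cup K_2\cup\{z_w:\chi(w)=1\}\big).$$

The radii $r_1=2\sqrt{D/q}$ and $r_2=2\sqrt{q/M}$ of $K_1$ and $K_2$ are below $1/20$ for large $\ell$.

*Linear optimization.* Given $v$, let $\mathcal T$ index its $M$ largest absolute entries. If $|S_w\cap\mathcal T|<D$, then

$$\langle v,z_w\rangle\le q^{-1/2}\left(H_{B_D}(v)+\frac qMH_{B_M}(v)\right)\le\max\{H_{K_1}(v),H_{K_2}(v)\}.$$

So Lemma 5 lists, in polynomial time, every $w$ for which $\langle v,z_w\rangle$ exceeds this maximum. Keeping the satisfying assignments and comparing values solves linear optimization over $K_\chi$ exactly.

(i) Take $p=C_k\log(2d)/m$ in (4), so that $a\ge\sqrt{C_k\log(2d)}\,m^{-\theta}$. Rounding the parameters to rationals affects only constants. Apply Lemma 2 to $K_1$, $K_2$ and the single spike, with

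$$W_1=\sqrt{2D\log(2d)},\qquad W_2=\sqrt{2M\log(2d)},\qquad r_3=W_3=1.$$

We have $r_1W_1^\theta\le2(J+1)\sqrt{2\log(2d)}$. Since $M^{1/k}\ge q$, we also have $r_2W_2^\theta\le2\sqrt{2\log(2d)}$. Together with $n^{-1/2}\le m^{-\theta}$, these bounds verify the hypothesis of Lemma 2 for large $C_k$.

(ii) Suppose that such a learner exists with $N\le d^{1/(41k)}n$, and let $w$ be the satisfying assignment. Apply Markov's inequality and Lemmas 1 and 4 to instance (5) with the single spike $z_w$. On the all-zero data set, the learner outputs $\hat x$ with

$$\langle\hat x,z_w\rangle>\|\hat x\|/20\ge\max\{H_{K_1}(\hat x),H_{K_2}(\hat x)\}$$

with probability at least $\frac14e^{-32\rho N^2p^2}$. In that case the decoder above lists $w$.

Since $J+1\le5k$, we have $\ell\ge d^{1/(20k)}$. Therefore

$$\rho N^2p^2=O\big(d^{2/(41k)}\log^2d\big)=o(\ell).$$

Repeating the learner on the all-zero data set thus finds $w$ in randomized time $2^{o(\ell)}$. By Calabro et al. (2008), subexponential algorithms for uniquely satisfiable 3-CNF formulas give subexponential randomized algorithms for 3-SAT. This contradicts the randomized ETH. □
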